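# Where do noise tails hurt a least squares ReLU network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise has only a finite $p$-th moment, the least squares deep ReLU estimator has a slower $L_2$ rate than the adaptive Huber estimator. This paper shows that the extra error is confined to a small part of the covariate space. We consider hierarchical composition models with dimension-adjusted smoothness $\gamma$, and least squares networks whose size is drawn at random from a suitable range or chosen by a linear penalty. Their $L_q$ error is $n^{-1/\{2+1/\gamma+q/(p-1)\}}$, up to logarithms, for all $q$ in an explicit interval $[q_0,2]$ with $q_0<2$. This is the known least squares rate at $q=2$ and the adaptive Huber rate at $q=1$. For $1<p\le2$, sparse networks reach $q=1$ for every $\gamma$, and fully connected networks reach it for $\gamma\le1/3$. For the penalized estimator we prove a matching lower bound, which in $L_1$ also covers the Huber loss. The proof compares the estimator with a soft-thresholded copy of itself. It rests on a new approximation result: a network whose neurons are all in use can compute a second function at an essentially additive cost in capacity.

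**Keywords**: Heavy tails, Least squares, $L_q$ risk, Approximability of ReLU networks, Catalytic computation.

## 1 Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent observations from the model $Y=f_0(X)+\varepsilon$ with $\mathbb E[\varepsilon|X]=0$. Suppose that $f_0$ is a composition of smooth functions, the hardest of which has smoothness-to-dimension ratio $\gamma$. Under sub-Gaussian noise, least squares over deep ReLU networks estimates $f_0$ at the minimax rate $n^{-\gamma/(2\gamma+1)}$ (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Throughout this section we ignore logarithmic factors.

Fan, Gu and Zhou (2024), henceforth FGZ, studied noise with only $p\ge2$ bounded conditional moments. They obtained the $L_2$ rate $n^{-\nu\gamma/(2\gamma+\nu)}$, where
$$\nu=\nu^\dagger=1-\frac1p\ \text{ for least squares},\qquad \nu=\nu^*=1-\frac1{2p-1}\ \text{ for the adaptive Huber loss}.$$
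Their lower bound exhibits an approximate minimizer that has a narrow spike at each of many outliers and misses $f_0$ by a constant $u$ on most of the domain. The error of this function comes from the offset $u$, so it is equally large in every $L_q$ norm. The offset does not lower the loss, however. It is only something that the gain from the spikes can pay for. This suggests the following question.

> *Is a well-optimized least squares network slightly wrong everywhere, or badly wrong on a small set? In the second case, how accurate is it elsewhere?*

### 1.1 Related Works

**Least squares with heavy-tailed errors.** Han and Wellner (2019) and Kuchibhotla and Patra (2022) bound the $L_2$ error of least squares over general classes. Ding, Li and Xue (2025) extend these bounds, and those of FGZ, to infinite variance. For least squares networks under heavy tails, we know of no $L_q$ bound with $q<2$ beyond the one inherited from $L_2$.

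**Replacing least squares.** Procedures based on robust pairwise comparisons attain sub-Gaussian rates under finite variance for broad families of classes (Lugosi and Mendelson, 2020; Li and Neykov, 2026). Baraud and Maillard (2025) bound the absolute loss of a substitute for least squares under $p\in[1,2]$ moments. Our subject is the least squares network itself.

**Loss minimization and post-processing.** Błasiok et al. (2023) observed that, for most network sizes, a loss minimizer cannot be improved much by appending a small network. They also showed that a linear size penalty has the same effect, and deduced multicalibration of population minimizers. We borrow both devices. Their networks are counted by nodes, so sizes add under composition. The statistical capacity of fully connected networks does not add in this way, and Section 4.3 overcomes this obstacle.

### 1.2 Our contributions

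**A generic upper bound.** Let $V$ be the capacity of the network divided by $n$. FGZ show that heavy tails raise the squared stochastic error from $V$ to $V^{1-1/p}$. Theorem 3.1 shows that, at a new point $X$,
$$\mathbb P\big(|\hat f(X)-f_0(X)|>t\big)\lesssim\frac{\delta_{\mathtt a}^2+V}{t^2}+\frac{V^{1-1/p}}{t},$$
where $\delta_{\mathtt a}$ is an approximation term. The $L_2$ theory would put $t^2$ under the last term.

**One rate that contains both exponents.** Define
$$\delta_q=n^{-1/\{2+1/\gamma+q/(p-1)\}}=n^{-\frac{\nu_q\gamma}{2\gamma+\nu_q}},\qquad \nu_q=\frac{2(p-1)}{2(p-1)+q}.\tag{1.1}$$
Then $\nu_2=\nu^\dagger$ and $\nu_1=\nu^*$. Theorem 3.2 gives the $L_q$ rate $\delta_q$ for $q\in[q_0,2]$. This is a polynomial improvement for every $p>1$ and every $\gamma$. It is attained by networks polynomially *larger* than those tuned for $L_2$.

**Sharpness.** No penalty level improves on $\delta_q$, and no penalized Huber estimator improves on $\delta_1$ in $L_1$ (Theorem 4.1).

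**Additivity of network capacity.** Theorem 4.2 grafts a second function onto an arbitrary fully connected network. It borrows the network's neurons and returns them unchanged.

### 1.3 Organization

Section 2 defines the estimators, and Section 3 gives the upper bounds. Section 4 contains the lower bounds and the approximation result. The proofs are in the appendices.

### 1.4 Notations

Constants $c,C,c_1,c_2,\dots$ depend only on the model parameters $(p,d,l,\mathcal P,C_0)$, and $n$ is assumed larger than such a constant. **We write $a\lesssim b$ if $a\le(\log n)^Cb$.** Let $\sigma(x)=\max(x,0)$, and let $T_h$ be truncation to $[-h,h]$. The Huber function $\ell_h(x)$ equals $x^2/2$ for $|x|\le h$ and $h|x|-h^2/2$ otherwise. We write $P_n$ for the sample average, $P$ for the integral over a new $X$, and $\|g\|_q^q=P|g|^q$.

## 2 Setup and Methodology

Fix $l\in\mathbb N^+$, $C_0\ge1$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N^+$. Let $r=\lceil\beta\rceil-1$. A function $g:\mathbb R^t\to\mathbb R$ is $(\beta,C_0)$-smooth if its partial derivatives of order $0,\dots,r$ are bounded by $C_0$, and those of order $r$ are $(\beta-r)$-Hölder with constant $C_0$.

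**Definition 2.1** (Hierarchical composition model). The class $\mathcal H$ consists of the functions $[0,1]^d\to[-1,1]$ built from the coordinates by at most $l$ levels of composition, in which each component is a $t$-variate $(\beta,C_0)$-smooth function with $(\beta,t)\in\mathcal P$. We set $\gamma=\min_{\mathcal P}\beta/t$.

For $p>1$, let $\mathcal U$ be the set of distributions of $(X,Y)$ with
$$X\in[0,1]^d,\qquad f_0\in\mathcal H,\qquad \mathbb E[\varepsilon|X]=0,\qquad \mathbb E[|\varepsilon|^p|X]\le1 .$$
The distribution of $X$ is arbitrary.

We treat two nested families $(\mathcal F_s)_{s\ge1}$, with $\mathcal F_s=\mathcal F_{\lfloor s\rfloor}$. An exponent $\theta$ records how coarsely the available sizes are spaced.

* **Fully connected networks** ($\theta=3/4$). Here $\mathcal F_s$ consists of the functions $T_1F$, where $F$ is a ReLU network with arbitrary real weights and with $m=\lfloor s^{1/4}\rfloor$ hidden layers of width $m$. This is the class of FGZ with $\bar N=\bar L=m$, so $s$ corresponds to their $(\bar N\bar L)^2$.
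* **Sparse networks** ($\theta=0$). Here $F$ is computed by a directed acyclic graph with at most $s$ edges and inputs $x_1,\dots,x_d,1$. Each node forms a weighted sum, with weights in $\{\pm\frac12,\pm1,\pm2\}$, and may apply $\sigma$ to it. Again $\mathcal F_s$ consists of the functions $T_1F$.

Let $\hat{\mathcal R}(f)=\frac12P_n(Y-f(X))^2$. We study two estimators. Each may be any measurable solution of its minimization problem up to an additive error $\delta_{\mathtt{opt}}^2$.

* **Random size.** Draw $s$ uniformly from $\{S+1,\dots,2S\}$, independently of the data, and minimize $\hat{\mathcal R}$ over $\mathcal F_s$.
* **Penalized.** Minimize $\hat{\mathcal R}(f)+\kappa s/n$ over $s\in\mathbb N^+$ and $f\in\mathcal F_s$.

For fully connected networks, the first is the least squares estimator of FGZ with its width and depth randomized by about 19%.

## 3 Statistical Analysis

The analysis uses three properties of the networks. Let $\mathcal T=\{2,1,\frac12,\frac14,\dots\}\cap[1/n,2]$.

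**Proposition 3.1.** *There is an integer $c_1\ge1$ such that both families have the following properties, with $\Lambda=\lceil\log n\rceil^{c_1}$.*

*(P1) On any $2n$ points, $\mathcal F_s$ contains an $n^{-2}$-net for the supremum norm with at most $e^{\Lambda s}$ elements.*

*(P2) Let $f_0\in\mathcal H$ and $1\le k\le n$. There is a function $f^*$ with $|f^*|\le1$ and $\|f^*-f_0\|_\infty\le k^{-\gamma}$ such that, for every $s$, $f\in\mathcal F_s$ and $h\in\mathcal T$, the function*
$$f-T_h(f-f^*)$$
*agrees on any given finite set with a member of $\mathcal F_{s+\Lambda(k+s^\theta)}$.*

*(P3) Let $1\le K\le n$, and let $D\le n$ be a power of two. Consider a function on the grid $\mathcal X_D=\{(j/D,0,\dots,0):0\le j<D\}$ that is nonzero at no more than $K$ points. If its values are multiples of $2^{-\lceil2\log_2n\rceil}$ in $[-1,1]$, it is the restriction of a member of $\mathcal F_{\Lambda K}$.*

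Taking $s=1$ and $h=2$ in (P2) shows that $f^*$ agrees on the sample with a member of $\mathcal F_{3\Lambda k}$. It is essential in (P2) that $s$ appears with coefficient exactly one.

### 3.1 A generic upper bound

**Theorem 3.1** (Distribution of the pointwise error). *Let $k,S\in\mathbb N^+$ satisfy $3\Lambda k\le S\le n$, and put*
$$V=\frac Sn,\qquad \delta_{\mathtt a}^2=k^{-2\gamma}+\frac{k+S^\theta}{S}\,V^{1-1/p},\qquad \delta^2=\delta_{\mathtt a}^2+V+\delta_{\mathtt{opt}}^2 .$$
*For every distribution in $\mathcal U$, every $t>0$ and every $q\in[1,2]$, the random-size estimator satisfies*
$$\mathbb P\big(|\hat f(X)-f_0(X)|>t\big)\lesssim\frac{\delta^2}{t^2}+\frac{V^{1-1/p}}t,\qquad \mathbb E\|\hat f-f_0\|_q^q\lesssim\delta^q+V^{1-1/p}.$$
*The probability is over the sample, the size and an independent copy $X$ of the covariate.*

The stochastic error in $L_q$ is therefore $V^{1/2}+V^{(1-1/p)/q}$. For $q\le2-2/p$ it has its sub-Gaussian order.

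The usual analysis compares $\hat f$ with $f^*$. This discards the spikes, and their whole gain then enters the bound. We instead move $\hat f$ towards $f^*$ by at most $h$, which keeps most of each spike. With $g=f-f^*$, expanding the squares gives
$$\hat{\mathcal R}(f)-\hat{\mathcal R}(f-T_hg)=P_n\ell_h(g)-P_n\big[(Y-f^*)\,T_hg\big].\tag{3.1}$$
The Huber function now measures the estimation error, and the noise is multiplied by a function bounded by $h$.

**Remark 3.1.** By Markov's inequality, for each distribution in $\mathcal U$ the $L_q$ bound holds for all but a fraction $1/\log n$ of the individual sizes $s\in(S,2S]$.

**Remark 3.2.** Accurate optimization is necessary. The function constructed in Proposition 4.1 of FGZ has optimization error $\delta_{\mathtt{opt}}^2$ of order $V^{1-1/p}$, up to logarithms, and $L_1$ error of order $\delta_{\mathtt{opt}}$. Thus for $q<2$, their approximate minimizers and exact minimizers behave polynomially differently.

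### 3.2 Convergence rates in $L_q$

Define
$$q_0=\max\Big\{1,\,2-\frac2p\Big\}\ \text{ (sparse)},\qquad q_0=\max\Big\{1,\,2-\frac2p,\,2-\frac1{3\gamma}\Big\}\ \text{ (fully connected)}.$$

**Theorem 3.2** (Rates for least squares). *Let $q\in[q_0,2]$, $\delta_{\mathtt{opt}}\le\delta_q$ and $k=\lceil\delta_q^{-1/\gamma}\rceil$. Let $\hat f$ be either*

*(1) the random-size estimator with $S=3\Lambda\lceil k\delta_q^{\,q-2}\rceil$, or*

*(2) the penalized estimator with $\kappa=2c_2\Lambda\delta_q^{-q/(p-1)}$, where $c_2$ is the constant in (A.4).*

*Then*
$$\sup_{\mathcal U}\ \big(\mathbb E\|\hat f-f_0\|_q^q\big)^{1/q}\lesssim\delta_q .$$

**Remark 3.3.** Take finite variance and Lipschitz components of three variables, so that $p=2$ and $\gamma=1/3$. FGZ obtain $n^{-1/7}$ for least squares and $n^{-1/6}$ for the Huber loss. By Theorem 3.2, fully connected least squares networks attain $n^{-1/6}$ in $L_1$.

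**Remark 3.4.** When $q_0=2-2/p$, the resulting $L_1$ rate $\delta_{q_0}$ equals the $L_2$ rate of least squares under $p+1$ moments.

## 4 Lower Bounds and Network Capacity

### 4.1 Main results on lower bounds

For Theorem 4.1 assume, as FGZ do, that $\gamma=\beta^*/d^*$ for some $(\beta^*,d^*)\in\mathcal P$ with $d^*\le d$. Let $\mathcal S(\tau,\kappa)$ be the set of functions $f$ that, together with some size $s$, minimize $P_n\ell_\tau(Y-f)+\kappa s/n$ to within $1/n$. The case $\tau=\infty$ is least squares.

**Theorem 4.1** (Lower bound for all tuning parameters). *Suppose that either $\tau=\infty$ and $q\in[1,2]$, or $\tau\in[1,\infty]$ and $q=1$. For every $\kappa>0$ there is a distribution in $\mathcal U$ under which, with probability at least $1-1/n$,*
$$\|f-f_0\|_q\gtrsim\delta_q\qquad\text{for all }f\in\mathcal S(\tau,\kappa).$$

Hence $\delta_q$ is the exact rate of penalized least squares for $q\in[q_0,2]$, up to logarithms. When $q_0=1$, the Huber loss does not improve its $L_1$ exponent. Without a penalty, both stochastic terms of Theorem 3.1 are necessary.

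**Proposition 4.1** (Stochastic error). *Let $q\in[1,2]$ and $2\Lambda\log^2n\le S\le n/\log^{2p}n$, and put $V=S/n$. There is a distribution in $\mathcal U$ with constant $f_0$ under which, with probability at least $1-1/n$, the following holds. For every $s\ge S$, every $f$ minimizing $\hat{\mathcal R}$ over $\mathcal F_s$ to within $1/n$ satisfies $\|f-f_0\|_q^q\gtrsim V^{q/2}+V^{1-1/p}$.*

### 4.2 Insights from the lower bound analysis

We explain informally why the Huber exponent appears. Suppose that a unit of capacity costs $\kappa$. The network then spends $k$ units on the signal only while $nk^{-2\gamma}\ge\kappa k$. This leaves an error $(\kappa/n)^{\gamma/(2\gamma+1)}$ everywhere.

The network also fits outliers larger than $\kappa$. These can have frequency $\kappa^{-p}$, and each can pay for an error of order one at about $\kappa$ other observations. The damaged set therefore has mass $\kappa^{1-p}$, and the $L_q$ error is
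$$(\kappa/n)^{\gamma/(2\gamma+1)}+\kappa^{(1-p)/q}.$$
The minimum over $\kappa$ is of order $\delta_q$. At $q=1$ this is the bias–robustness trade-off of FGZ with $\tau=\kappa$, where the mass of the damaged set replaces the Huberization bias.

### 4.3 Neural network approximation with borrowed neurons

The obvious route to (P2) is to place a network for $f^*$ beside the given one. At depth $m$ this takes about $\sqrt k/m$ more neurons per layer, and raises $s=m^4$ by about $\sqrt{ks}$. The corresponding term in Theorem 3.1 would be $\sqrt{k/S}\,V^{1-1/p}$. For $p\ge2$ this does not decrease with $S$, so the rate would not improve at all.

The extra layers must instead use the full width, although they also have to preserve the activations of the given network. We first describe the functions to be added.

**Definition 4.1** (Table program). A table program with $G$ steps and fan-in $b$ maps $x$ to bits $z_1,\dots,z_G$, computed in order. Each bit is either a *test* or a *look-up*. A test is $1\{A\ge0\}$, with $A$ affine in $x$ and the earlier bits. A look-up is an arbitrary Boolean function of at most $b$ earlier bits. The output is an affine function of the bits.

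**Theorem 4.2** (Grafting). *Let $F$ be a ReLU network of width $N\ge d$ and depth $L$. Let $\bar f$ be the output of a table program with $G$ steps and fan-in $b$, and let $J,R\in\mathbb N^+$ satisfy $N^2JR\ge2^{b+4}$. For every finite set $\mathcal X\subset[0,1]^d$ there is a ReLU network of*
$$\text{width } N+d+2G+20\qquad\text{and depth } \max\{L,2RG\}+11JG$$
*whose two outputs agree with $(F,\bar f)$ on $\mathcal X$.*

In our application $G$ is polylogarithmic. Adding a fraction $\eta$ of the layers then buys tables of size about $\eta(NL)^2$.

The construction combines two known ideas with a new one. It uses bit extraction (Bartlett, Maiorov and Meir, 1998; Lu et al., 2021). It also computes in occupied registers and restores them afterwards, as in catalytic computation (Ben-Or and Cleve, 1992; Buhrman et al., 2014). The new step reads and updates an occupied neuron, selected by the input, in two ReLU layers. As the class of FGZ permits, the weights may be large.

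## 5 Conclusion

The extra error that heavy tails cause in a least squares network is carried by a small set. In weaker norms the rate improves along (1.1), and it can reach the adaptive Huber rate. The Huber estimator keeps two advantages: it attains $\delta_1$ in the stronger $L_2$ norm, and it has exponential deviation bounds.

Three points remain open. For $q<q_0$, the penalized rate is only known to lie between $\delta_q$ and $\delta_{q_0}$. For the unpenalized estimator, we have shown that the stochastic terms are necessary, but not that the second term of $\delta_{\mathtt a}^2$ is. Finally, our lower bounds use discrete designs, so faster rates under the uniform design are not excluded.

## A Proofs for Section 3

Proposition 3.1 is proved in Appendix B. Here we fix $k$, the function $f^*$ from (P2), and a level $B\in[1,n]$. Set
$$\varepsilon'=\varepsilon1\{|\varepsilon|\le B\}-\mathbb E[\varepsilon1\{|\varepsilon|\le B\}|X],\qquad Z=P_n|\varepsilon-\varepsilon'|,\qquad v=B^{\max(2-p,0)}\le B.$$
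Then $|\varepsilon'|\le2B$, $\mathbb E[\varepsilon'^2|X]\le v$ and $\mathbb EZ\le2B^{1-p}$.

### A.1 Technical lemmas

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $s\in\mathbb N^+$, $f\in\mathcal F_s$ and $h\in\mathcal T$, the function $g=f-f^*$ satisfies*
$$P_n[\varepsilon\,T_hg]\le\tfrac14P_n\ell_h(g)+C(v+hB)\Lambda s/n+hZ,\tag{A.1}$$
$$P\ell_h(g)\le3P_n\ell_h(g)+16\Lambda s/n.\tag{A.2}$$

*Proof.* Fix $s$ and $h$, and condition on the covariates. For a fixed $u$ with $|u|\le h$, Bernstein's inequality gives, with probability at least $1-e^{-x}$,
$$P_n\varepsilon'u\le\sqrt{2vxP_nu^2/n}+2hBx/n\le\tfrac18P_nu^2+(4v+2hB)x/n .$$
Apply this with $x=3\Lambda s$ to $u=T_h(f-f^*)$, for each $f$ in the net of (P1). Passing from the net to $\mathcal F_s$ changes each side by $O(1/n)$. Since $(T_hg)^2\le2\ell_h(g)$ and $P_n[(\varepsilon-\varepsilon')T_hg]\le hZ$, (A.1) fails with probability at most $e^{-2\Lambda s}$.

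For (A.2), write $\phi=\ell_h(g)\in[0,2]$. Take an independent sample $(X_i')$ and independent random signs $\xi_i$. Put $\Delta_i=\phi(X_i')-\phi(X_i)$ and $\Sigma_i=\phi(X_i')+\phi(X_i)$. By Jensen's inequality and symmetry,
$$\mathbb E\exp\Big\{\frac n4\sup_f(P\phi-3P_n\phi)\Big\}\le\mathbb E\sup_f\exp\Big\{\frac14\sum_i(2\xi_i\Delta_i-\Sigma_i)\Big\}.$$
For fixed $f$, the expectation over the signs is at most $\exp\sum_i(\Delta_i^2/8-\Sigma_i/4)\le1$, because $\Delta_i^2\le2\Sigma_i$. Using the net on the $2n$ points, the right side is at most $e^{\Lambda s+1}$. By Markov's inequality, (A.2) fails with probability at most $e^{-2\Lambda s}$.

Finally, $2|\mathcal T|\sum_se^{-2\Lambda s}\le1/n$. ∎

We have $(f_0-f^*)T_hg\le\frac14\ell_h(g)+2k^{-2\gamma}$. Together with (3.1) and (A.1), this shows that on $\mathcal E$, for all $f\in\mathcal F_s$,
$$\tfrac12P_n\ell_h(g)\le\hat{\mathcal R}(f)-\hat{\mathcal R}(f-T_hg)+2k^{-2\gamma}+C(v+hB)\Lambda s/n+hZ.\tag{A.3}$$
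For $h=2$ we have $f-T_hg=f^*$. Hence, for a constant $c_2$,
$$\hat{\mathcal R}(f^*)-\hat{\mathcal R}(f)\le2k^{-2\gamma}+c_2B\Lambda s/n+2Z.\tag{A.4}$$

**Lemma A.2.** *Let $|\hat f|\le1$, $\delta\ge k^{-\gamma}\vee n^{-1/2}$ and $\rho>0$. Suppose that $\mathbb EP\ell_h(\hat f-f^*)\lesssim\delta^2+\rho^2+h\rho$ for all $h\in\mathcal T$. Then, for $t>0$ and $q\in[1,2]$,*
$$\mathbb P(|\hat f(X)-f_0(X)|>t)\lesssim\delta^2/t^2+\rho/t,\qquad\mathbb E\|\hat f-f_0\|_q^q\lesssim\delta^q+\rho .$$

*Proof.* The first claim is trivial unless $4\delta\vee\rho<t<2$. In that range choose $h\in\mathcal T\cap(t/4,t/2]$. If $|\hat f-f_0|>t$, then $|\hat f-f^*|\ge h$, so $\ell_h(\hat f-f^*)\ge t^2/32$. Now apply Markov's inequality and $\rho^2\le\rho t$.

The second claim is trivial if $\delta\ge2$. Otherwise,
$$\mathbb E\|\hat f-f_0\|_q^q\lesssim\delta^q+\int_\delta^2(\delta^2t^{q-3}+\rho t^{q-2})\,dt\le\delta^q+(\delta^q+2\rho)\log(2/\delta).\qquad∎$$

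### A.2 Proof of Theorem 3.1

Take $B=V^{-1/p}$ and $\rho=V^{1-1/p}$. Then $BV=B^{1-p}=\rho$ and $vV\le V+\rho^2$.

Let $\mathsf R(s)=\inf_{\mathcal F_s}\hat{\mathcal R}$, which is nonincreasing in $s$. Let $\Gamma=\lceil\Lambda(k+(2S)^\theta)\rceil$, so that $\Gamma\lesssim S$. By (P2), the estimator $\hat f_s$ of size $s\le2S$ satisfies
$$\hat{\mathcal R}(\hat f_s)-\hat{\mathcal R}\big(\hat f_s-T_h(\hat f_s-f^*)\big)\le\mathsf R(s)-\mathsf R(s+\Gamma)+\delta_{\mathtt{opt}}^2 .$$
When we sum over $s$, each one-step decrement of $\mathsf R$ is counted at most $\Gamma$ times. Moreover $\mathsf R(S)\le\hat{\mathcal R}(f^*)$, because $S\ge3\Lambda k$. By (A.4), on $\mathcal E$,
$$\frac1S\sum_{s=S+1}^{2S}\{\mathsf R(s)-\mathsf R(s+\Gamma)\}\le\frac\Gamma S\{\hat{\mathcal R}(f^*)-\mathsf R(2S+\Gamma)\}\lesssim\frac\Gamma S(k^{-2\gamma}+\rho+Z).$$
The last expression has expectation $\lesssim\delta_{\mathtt a}^2$.

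Now average (A.3) over $s$, apply (A.2), and take expectations. The complement of $\mathcal E$ contributes at most $2/n$. We obtain
$$\mathbb EP\ell_h(\hat f-f^*)\lesssim\delta_{\mathtt a}^2+\delta_{\mathtt{opt}}^2+V+\rho^2+h\rho,$$
and Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 3.2

Put $B=\delta_q^{-q/(p-1)}$. By (1.1),
$$B^{1-p}=\delta_q^q,\qquad B/n=\delta_q^{2+1/\gamma},\qquad nB^{-p}=\delta_q^{\,q-2-1/\gamma}.\tag{A.5}$$
The condition $q\ge q_0$ gives
$$B^{-p}\le\delta_q^2,\qquad (nB^{-p})^\theta\le k.\tag{A.6}$$
Indeed, the first inequality is equivalent to $q\ge2-2/p$. The second is trivial for $\theta=0$, and follows from $2-q\le1/(3\gamma)$ for $\theta=3/4$.

*Claim (1).* Up to logarithms, $S=nB^{-p}$. Thus $V\lesssim\delta_q^2$, $V^{1-1/p}\lesssim\delta_q^q$ and $(k+S^\theta)/S\lesssim\delta_q^{2-q}$. The claim follows from Theorem 3.1.

*Claim (2).* Use Lemma A.1 with this $B$, so that $\kappa=2c_2\Lambda B$. Let $\hat s$ be the selected size. Comparing the objective at $\hat f$ with that at $f^*$, and using (A.4), we get on $\mathcal E$
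$$\frac{\kappa\hat s}{2n}\le2k^{-2\gamma}+2Z+\frac{3\kappa\Lambda k}n+\delta_{\mathtt{opt}}^2 .$$
By (A.5), the right side has expectation $\lesssim B^{1-p}$. Hence $\mathbb E[\hat s1_{\mathcal E}]\lesssim nB^{-p}$. Jensen's inequality and (A.6) then give $\mathbb E[\hat s^\theta1_{\mathcal E}]\lesssim k$.

Next compare $\hat f$ with its shrunken version. By (P2),
$$\hat{\mathcal R}(\hat f)-\hat{\mathcal R}\big(\hat f-T_h(\hat f-f^*)\big)\le\kappa\Lambda(k+\hat s^\theta)/n+\delta_{\mathtt{opt}}^2 .$$
On $\mathcal E$, the right side has expectation $\lesssim\delta_q^2$. Therefore (A.2), (A.3) and (A.6) yield
$$\mathbb EP\ell_h(\hat f-f^*)\lesssim\delta_q^2+vB^{-p}+hB^{1-p}\lesssim\delta_q^2+\rho^2+h\rho,\qquad\rho=\delta_q^q .$$
Apply Lemma A.2. ∎

## B Proofs of the Approximation Results

### B.1 Proof of Theorem 4.2

All identities are needed only on the finite set $\mathcal X$. There one neuron can carry any real quantity, since $y=\sigma(y+A)-A$ for large $A$. Two neurons compute $1\{y\ge0\}=\sigma(Ay+1)-\sigma(Ay)$ for large $A$. Affine maps between layers cost nothing.

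We use $N$ *host* neurons. They hold a vector $\mathbf a=(a_0,\dots,a_{N-1})$, initially $x$ padded with zeros. The *side* neurons hold $x$, the bits computed so far, and at most $G+20$ temporary values. In a *running* layer, the host neurons execute the next layer of $F$, or carry their values if none remains. All other layers are *paused*.

**Step 1. Probing an occupied neuron.** Suppose that an index $i\in\{0,\dots,N-1\}$ and its square are available on the side. Fix $c\in\{-1,0,1\}$. We show that two layers can copy $a_i$ to the side and replace $\mathbf a$ by $\mathbf a+c\,\mathbf e_i$.

Choose $A\ge1+\max_{\mathcal X}\|\mathbf a\|_\infty$. The quantities $Q_\alpha=2A(\alpha-i)^2$ are affine in $(i,i^2)$. The first layer carries $\sum_\alpha a_\alpha$ on the side and computes
$$a'_\alpha=\max\{a_\alpha,A-Q_\alpha\}=A-Q_\alpha+\sigma(a_\alpha-A+Q_\alpha).$$
For $\alpha\ne i$ we have $Q_\alpha\ge2A$, so $a'_\alpha=a_\alpha$. Also $a'_i=A$. Hence $y=\sum a_\alpha-\sum a'_\alpha+A$ equals $a_i$.

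The second layer carries $y$ and computes
$$a''_\alpha=\min\{a'_\alpha,y+c+Q_\alpha\}=y+c+Q_\alpha-\sigma(y+c+Q_\alpha-a'_\alpha).$$
Since $|y+c|\le A$, we get $a''_i=a_i+c$ and $a''_\alpha=a_\alpha$ for $\alpha\ne i$. Each layer uses one host neuron per coordinate.

**Step 2. Reading a matrix entry.** Let $W$ be a fixed invertible $N\times N$ matrix. Suppose that $i$, $i'$ and their squares are available. Perform four probes:

1. Replace $\mathbf a$ by $W\mathbf a$, probe at $i'$ with $c=0$, and apply $W^{-1}$. This reads $(W\mathbf a)_{i'}$.
2. Probe at $i$ with $c=1$.
3. Repeat the first operation. This reads $(W\mathbf a)_{i'}+W_{i'i}$.
4. Probe at $i$ with $c=-1$.

After eight paused layers the host is restored. The difference of the two readings is $W_{i'i}$.

**Step 3. One look-up.** Pad the input bits with zeros and split them into blocks of lengths $\lfloor\log_2N\rfloor$, $\lfloor\log_2N\rfloor$, $\lfloor\log_2J\rfloor$ and $\lfloor\log_2R\rfloor$. By assumption these lengths sum to at least $b$. The blocks encode integers $i,i',j,r$, each affine in the stored bits.

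For $0\le j<J$, let $W^{(j)}$ be a matrix with entries in $[0,1-2^{-R}]$, each having $R$ binary digits. Choose digit $r+1$ of $W^{(j)}_{i'i}$ to be the table value at $(i,i',j,r)$. Add $\eta I$ to every matrix, with $0<\eta<2^{-R}$ chosen to make them all invertible. This leaves the first $R$ digits unchanged.

The look-up now has three stages.

* One paused layer computes $i^2=\sum_\alpha2^\alpha\sigma(i-N(1-z_\alpha))$, where $z_\alpha$ are the digits of $i$, and likewise $i'^2$. Omitting the padded digits, this takes at most $G$ neurons.
* For each $j'<J$, Step 2 reads $y=W^{(j')}_{i'i}\in[0,1)$, and two more layers add $\sigma(y-|j-j'|)$ to an accumulator $w$. After $10J$ paused layers, $w=W^{(j)}_{i'i}$.
* For $r'=0,\dots,R-1$, compute $\xi=1\{w\ge\frac12\}$, replace $w$ by $2w-\xi$, and add $\sigma(\xi-|r-r'|)$ to a second accumulator. This ends with the required bit. It takes $2R$ layers and uses only side neurons, so these layers can be running.

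**Step 4. Counting.** A test takes one paused layer. The program therefore takes at most $11JG$ paused layers and $2RG$ running layers. Afterwards we execute any remaining layers of $F$. ∎

### B.2 Table programs for $\mathcal H$

**Lemma B.1.** *For $f_0\in\mathcal H$ and $1\le k\le n$, some table program with $G\le C\log^2n$ and $2^b\le Ck$ has an output $\bar f$ with $\|\bar f-f_0\|_\infty\le k^{-\gamma}$.*

*Proof.* Treat the components in order. The true inputs of a component with parameters $(\beta,t)$ lie in $[-C_0,C_0]^t$, which we rescale to $[0,1]^t$. Successive tests extract $w=\lceil C_1\log n\rceil$ binary digits of each approximate input. This also clamps the input to the cube, which cannot increase its error.

The first $\lceil t^{-1}\log_2(C_1k)\rceil$ digits of each coordinate identify a cell of side at most $(C_1k)^{-1/t}$. With $O(\log n)$ look-ups on these digits, retrieve the Taylor coefficients at the corner of the cell, rounded to $w$ places. Evaluate the Taylor polynomial by schoolbook arithmetic, using $O(\log^2n)$ look-ups of fan-in two.

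The error of this component is at most $C\{(C_1k)^{-\gamma}+2^{-w}\}$. There are boundedly many components, and all are Lipschitz because $\beta\ge1$. The total error thus has the same form, and it is at most $k^{-\gamma}$ for large $C_1$. ∎

### B.3 Proof of Proposition 3.1

For $s>n$, (P1) follows by discretizing $[-1,1]^{2n}$, so in proving (P1) we assume $s\le n$. No bound below involves $\Lambda$, and $c_1$ is chosen last.

**Fully connected networks.**

*(P1).* A ReLU network with $W$ parameters and depth $L$ has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019, Theorem 7). Here this is $O(s\log n)$, and truncation does not increase it. By Anthony and Bartlett (1999, Theorem 12.2), the logarithm of the required covering number is at most $O(\log n)$ times the pseudo-dimension.

*(P2).* Take $\bar f$ from Lemma B.1 and put $f^*=T_1\bar f$. Let $f=T_1F$, where $F$ has width and depth $m$. Pad $F$ to width and depth $m_1=\max\{m,\lceil k^{1/4}\rceil,2G,d\}$. Apply Theorem 4.2 with
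$$R=\lfloor m_1/(2G)\rfloor\ge m_1/(4G),\qquad J=\lceil2^{b+6}G/m_1^3\rceil .$$
Two further layers form $T_1F-T_h(T_1F-T_1\bar f)$. This value lies between $f$ and $f^*$, so the final truncation leaves it unchanged.

The resulting width and depth are at most an integer $m_2$ with $0\le m_2-m_1\le CG^2(1+k/m_1^3)$. Since $k\le m_1^4$, we have $m_2\lesssim m_1$. Therefore
$$m_2^4-m_1^4\le4m_2^3(m_2-m_1)\lesssim m_1^3+k\lesssim s^{3/4}+k .$$
Since also $m_1^4\le s+C(k+G^4)$, (P2) follows.

*(P3).* Store the sorted support points and their values in tables with at most $2K$ rows. Binary search locates $x_1$ in $O(\log n)$ rounds. Each round looks up the $O(\log n)$ digits of a pivot and makes one test. Then test whether $x_1$ equals the point found, and output the stored value or zero.

This program has $G\le C\log^2n$ and $2^b\le CK$. The calculation for (P2), with $F=0$, $s=1$, $h=2$ and $k=K$, places its output in $\mathcal F_{\Lambda K}$.

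**Sparse networks.**

*(P1).* There are at most $(s+1)^{Cs}$ networks with at most $s$ edges.

*(P2).* Repeated halving and doubling realizes a weight with $w$ binary digits by $O(w)$ edges. We use Theorem 5 of Schmidt-Hieber (2020) in the following form. A $(\beta,C)$-smooth function on $[0,1]^t$ is uniformly approximated to within $C(C_1k)^{-\beta/t}$ by a network of depth $O(\log n)$ and width $O(k)$, with $O(k\log n)$ nonzero parameters, all in $[-1,1]$.

The output of this network is $\exp\{O(\log^2n)\}$-Lipschitz in its parameters. Rounding them to $O(\log^2n)$ digits therefore preserves the order of the error. Compose these networks as in Lemma B.1, rescaling by powers of two and clamping between components and at the end. This gives $f^*$ with $\lesssim k$ edges. Joining it to $f$ and forming $f-T_h(f-f^*)$ takes $O(\log n)$ further edges.

*(P3).* Take a weighted sum of at most $K$ functions $\sigma(1-|Dx_1-j|)$. Each term needs $O(\log n)$ edges. ∎

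## C Proofs for Section 4

For $\lambda\ge1$, let $\mathsf Q_\lambda$ be the law that puts mass $\pi=\lambda^{-p}/2$ at $\lambda$ and the rest at $0$. Its mean is $\mu=\lambda^{1-p}/2$. Its central absolute $p$-th moment is at most $\pi\lambda^p+\mu^p\le1$. Hence any model in which $Y\sim\mathsf Q_\lambda$ is independent of $X$ belongs to $\mathcal U$.

**Lemma C.1.** *Suppose that $\lambda\ge\log^2n$ and $n\pi\ge\log^2n$. Let $D\in[8n/\lambda,16n/\lambda)$ be a power of two. Let $X$ be uniform on $\mathcal X_D$, and let $Y\sim\mathsf Q_\lambda$ be independent of $X$. With probability at least $1-1/n$, the number $K$ of nonzero responses lies in $[n\pi/2,2n\pi]$, and there is $\phi\in\mathcal F_{\Lambda K}$ such that, for all $f$ and $q\in[1,2]$,*
$$\hat{\mathcal R}(f)\le\hat{\mathcal R}(\phi)+\frac{K\lambda}{4n}\quad\Longrightarrow\quad\|f-f_0\|_q^q\ge\frac{\lambda^{1-p}}{256\log n}.$$

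*Proof.* On average, a grid point receives at most $\lambda/8$ observations and at most one nonzero response. By Chernoff bounds, the following hold together with probability at least $1-1/n$: $K$ lies in the stated range, and every grid point receives at most $\lambda/4$ observations and at most $\log n$ nonzero responses.

Let $I=\{i:Y_i=\lambda\}$. By (P3), some $\phi\in\mathcal F_{\Lambda K}$ agrees on the grid with the indicator of $\{X_i:i\in I\}$. Then
$$n\{\hat{\mathcal R}(\phi)-\hat{\mathcal R}(0)\}\le-\tfrac78K\lambda,\qquad n\{\hat{\mathcal R}(f)-\hat{\mathcal R}(0)\}\ge-\lambda\sum_{i\in I}f(X_i).$$
The hypothesis on $f$ therefore gives $\sum_If(X_i)\ge5K/8$. Since $\mu\le1/8$ for large $n$, Jensen's inequality gives $\sum_I|f(X_i)-\mu|^q\ge K/4$. Hence $\|f-f_0\|_q^q\ge K/(4D\log n)$, and the bounds on $K$ and $D$ finish the proof. ∎

### C.1 Proof of Theorem 4.1

Let $B=\delta_q^{-q/(p-1)}$ and $\lambda=8\Lambda B$. The identities (A.5) hold for all $q\in[1,2]$, and show that $\lambda$ and $n\lambda^{-p}$ grow polynomially in $n$. Note that $0\in\mathcal F_1$.

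*Case 1: $\kappa\ge B$.* Put $s_1=\lceil3\delta_q^{-1/\gamma}\rceil$. Let $K$ be the smallest $d^*$-th power of an integer that exceeds $8\Lambda s_1$; then $K\le n$. Let $X$ be uniform on a regular grid $\{x_j\}$ of $K$ points in the first $d^*$ coordinates, and let $\varepsilon=0$.

Set $a=cK^{-\gamma}\le\delta_q$ with $c$ small. For each $\omega\in\{\pm1\}^K$, a sum of disjoint smooth bumps gives $f_\omega\in\mathcal H$ with $f_\omega(x_j)=a\omega_j$. If $f_0=f_\omega$, comparison with the zero function shows that every selected size is at most $na^2/(2\kappa)+1+1/\kappa\le s_1$.

Draw $\omega$ uniformly and fix a function $f$. The events $|f(x_j)-a\omega_j|\ge a$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, $\|f-f_\omega\|_1<a/4$ has probability at most $e^{-K/8}<e^{-\Lambda s_1}$. By (P1), some $\omega$ therefore satisfies
$$\|f-f_\omega\|_q\ge\|f-f_\omega\|_1\ge a/4-n^{-2}\gtrsim\delta_q\qquad\text{for all }f\in\mathcal F_{s_1}.$$

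*Case 2: $\kappa<B$ and $\tau\ge\lambda+1$.* Use the distribution of Lemma C.1. All residuals are at most $\lambda+1$ in absolute value, so the Huber and squared losses coincide. Every $f\in\mathcal S(\tau,\kappa)$ satisfies
$$\hat{\mathcal R}(f)\le\hat{\mathcal R}(\phi)+(\kappa\Lambda K+1)/n\le\hat{\mathcal R}(\phi)+K\lambda/(4n).$$
Hence $\|f-f_0\|_q^q\gtrsim B^{1-p}=\delta_q^q$.

*Case 3: $\kappa<B$ and $1\le\tau<\lambda+1$.* Here $q=1$. Let $X=0$ and $Y\sim\mathsf Q_{16\lambda}$, whose mean satisfies $\mu\gtrsim\delta_1$. With probability at least $1-1/n$, the fraction $\hat\pi$ of nonzero responses is at most twice its expectation. Then $\hat\pi\le1/6$ and $\hat\pi\tau\le\mu/4$.

Suppose that $t=f(0)\ge3\mu/4$. Then the empirical Huber loss of $f$ exceeds that of the zero function by at least
$$(1-\hat\pi)t^2/2-\hat\pi\tau t\ge t^2/12\gtrsim\delta_1^2 .$$
For $f\in\mathcal S(\tau,\kappa)$, this excess is at most $(\kappa+1)/n\le2\delta_1^{2+1/\gamma}$, which is polynomially smaller. Thus $f(0)<3\mu/4$, and $\|f-f_0\|_1\ge\mu/4\gtrsim\delta_1$. ∎

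### C.2 Proof of Proposition 4.1

It suffices to give one distribution for each of the two terms.

For $V^{1-1/p}$, apply Lemma C.1 with $\lambda=(\Lambda/V)^{1/p}$. Then $\Lambda K\le2\Lambda n\pi=S$, so $\phi\in\mathcal F_s$. Since $1\le K\lambda/4$, the conclusion of the lemma holds for every approximate minimizer.

For $V^{q/2}$, let $D\in(S/(2\Lambda),S/\Lambda]$ be a power of two. Let $X$ be uniform on $\mathcal X_D$, and let $Y$ be an independent random sign. Write $n_j$ and $\bar Y_j$ for the number of observations and the mean response at the grid point $x_j$.

Given the covariates, the Paley–Zygmund inequality shows that $|\bar Y_j|\ge1/(2\sqrt{n_j})$ with probability at least $3/16$, independently over $j$. Hence, with probability at least $1-1/n$, every $n_j$ lies in $[n/(2D),2n/D]$ and at least $D/8$ grid points satisfy this inequality.

By (P3), some member of $\mathcal F_s$ is within $n^{-2}$ of every $\bar Y_j$. Every approximate minimizer therefore satisfies $\sum_jn_j\{f(x_j)-\bar Y_j\}^2\le3$. So at most 48 grid points have $|f(x_j)-\bar Y_j|\ge1/(4\sqrt{n_j})$. It follows that $\|f\|_q\ge\|f\|_1\ge c\sqrt{D/n}\gtrsim\sqrt V$. ∎
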